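\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\tP}{\mathcal{P}}
\newcommand{\tQ}{\mathcal{Q}}
\newcommand{\tU}{\mathcal{U}}
\newcommand{\tV}{\mathcal{V}}
\newcommand{\tY}{\mathcal{Y}}
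\newcommand{\tZ}{\mathcal{Z}}
\newcommand{\mG}{\mathscr{G}}
\newcommand{\mL}{\mathscr{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{Warped geometries of real and complex\\ Segre--Veronese--Grassmann manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Segre--Veronese--Grassmann manifolds consist of elementary tensors that may have both symmetric and alternating factors. We study their $\alpha$-warped geometries, among them the Euclidean one, over the real and the complex numbers. This extends the results of Jacobsson, Swijsen, Van der Veken, and Vannieuwenhoven on real Segre--Veronese manifolds. The exponential map and the real logarithmic map are given in closed form. The complex logarithmic map requires solving a nonconvex problem with one phase per factor, which we reduce to comparing the roots of at most two equations in one real unknown. One equation with exactly one root suffices if all degrees are at least two, if the order is at most two, or if the inner product of the endpoints has positive real part. For both fields and all degrees, we find the exact range of $\alpha$ in which the manifold is geodesically connected. For complex tensors of order $K$, it is $0<\alpha<\min\{1,2/\sqrt K\}$. The real formula settles a problem left open by the above authors.
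\end{abstract}

\section{Introduction}

Let $\FF$ be $\RR$ or $\CC$. A \emph{Segre--Veronese--Grassmann manifold} $\mG$ consists of the tensors
\[
 \lambda\,\xi_1^{\otimes\kappa_1}\otimes\dots\otimes\xi_b^{\otimes\kappa_b},\qquad\lambda>0,
\]
in which $\xi_l$ is an exterior product of $p_l$ orthonormal vectors of $\FF^{n_l}$, with $1\le p_l<n_l$. The integers $\kappa_l\ge1$ are the \emph{degrees}, and $K=\sum_lp_l\kappa_l$ is the \emph{order}. Taking all $p_l=1$ gives the Segre--Veronese manifolds, which include the rank-$1$ matrices, rank-$1$ tensors, and symmetric rank-$1$ tensors. Taking $b=\kappa_1=1$ gives the decomposable alternating tensors. The \emph{$\alpha$-warped geometry} $\mG_\alpha$ multiplies Euclidean lengths by $\alpha>0$ in the directions orthogonal to the radial one.

The Euclidean geodesics of real rank-$1$ tensors were studied in \cite{SVV,Swijsen}. Jacobsson, Swijsen, Van der Veken, and Vannieuwenhoven then computed the exponential and logarithmic maps of all real $\alpha$-warped Segre--Veronese manifolds \cite[Corollary 3.3 and Theorem 4.10]{JSVV}. Their logarithm exists for all pairs of points if $\alpha<1/\sqrt K$, and fails to exist for some pair if $\alpha\ge2/\sqrt K$. They decided the intermediate range when all degrees are even and left the general case open \cite[Propositions 4.14 and 4.15]{JSVV}. More recently, Jacobsson \cite{Jacobsson} obtained exponential maps for some real tensors of higher rank, in a different, complete metric.

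The method of \cite{JSVV} relies on the factors of a real rank-$1$ tensor being unique up to signs, so that the tensors of unit norm are covered by a product of spheres. Over $\CC$ there is no such covering. The factors are unique only up to continuous phases, and the phase of the endpoint couples the motions of all factors. The case of one vector factor is known in another guise: the unit complex binary symmetric rank-$1$ tensors of order $k$ form a lens space $L(k;1)$ with a Berger metric. Its cut locus and diameter were determined by Podobryaev \cite{Podobryaev}; for Berger spheres, see Sakai \cite{Sakai}. Our main concern is the interaction between several factors.

\subsection{Applications of geodesics}
Logarithmic maps are used for averaging, interpolation, and approximation on manifolds; see \cite[section 1.1]{JSVV}. Complex rank-$1$ tensors are the terms of many decompositions in signal processing \cite{Sidiropoulos}, and decomposable alternating tensors are the Slater determinants of quantum chemistry \cite{Aoto}. Since such terms are added together, their norms and phases matter. Geodesics of the underlying projective varieties record neither.

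\subsection{Contributions}
The main result is Theorem~\ref{thm:log}, which describes the logarithmic map and the distance of every $\mG_\alpha$. The formula of \cite[Theorem 4.10]{JSVV} is the case $\FF=\RR$, $p_1=\dots=p_b=1$. Over $\CC$, the formula contains a vector of phases. Theorem~\ref{thm:match} locates it among the roots of at most two scalar equations, whatever the number of factors. If all degrees are at least two, or $K\le2$, or the inner product of the endpoints has positive real part, then one equation with one root remains. In the other cases several roots can occur. We do not bound their number, but give an approximation with an explicit error bound. For complex tensors whose degrees are all at least two, Corollary~\ref{cor:unique} characterizes when the minimizing geodesic is unique.

Theorem~\ref{thm:connected} determines, in closed form and for every format, the $\alpha$ for which all pairs of points have a logarithm. For example, for real third-order rank-$1$ tensors, the sufficient condition $\alpha<1/\sqrt3$ of \cite{JSVV} is replaced by the exact condition $\alpha<1$.

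Several ingredients are classical. These are the unfolding of a cone into the plane \cite[section 3.6]{BBI}, the description of geodesics of Grassmannians and oriented Grassmannians by principal angles \cite{Wong,Mandolesi}, and the trade between length and phase in isoholonomic problems \cite{Montgomery}. Our real sign rule is the matchmaking rule of \cite[Proposition 4.13]{JSVV}, applied to principal angles.

\subsection{Outline}
Section~\ref{sec:geometry} sets up normal forms and reduces the problem to tensors of unit norm. Sections~\ref{sec:exp} and~\ref{sec:log} treat the exponential and logarithmic maps, and section~\ref{sec:connected} treats geodesic connectedness. The scalar estimates are proved in the appendix.

\subsection*{Notation}
Inner products are conjugate-linear in the first argument, and their real parts are the Riemannian metrics. The imaginary unit is $\ii$. Geodesics have constant speed. A \emph{logarithm} of $\tQ$ at $\tP$ is the initial velocity of a minimizing geodesic from $\tP$ to $\tQ$ defined on $[0,1]$. As in \cite{JSVV}, a manifold is \emph{geodesically connected} if any two points are joined by a minimizing geodesic.

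\section{$\alpha$-warped geometries for Segre--Veronese--Grassmann manifolds}\label{sec:geometry}

\subsection{Frames and principal angles}
Passing to complementary index sets, with the usual signs, is a linear isometry $\bigwedge^p\FF^n\to\bigwedge^{n-p}\FF^n$ that preserves decomposability. We therefore replace $p_l$ by $\min\{p_l,n_l-p_l\}$ and assume $2p_l\le n_l$. Throughout the paper, the order $K$ refers to this reduced format.

Let $d=\sum_lp_l$, and split $\{1,\dots,d\}$ into \emph{blocks} $B_1,\dots,B_b$ of sizes $p_1,\dots,p_b$. Put $k_i=\kappa_l$ for $i\in B_l$ and $\bk=(k_1,\dots,k_d)$, so that $K=\sum_ik_i$. For $u=(\bu_1,\dots,\bu_d)$, with $\bu_i\in\FF^{n_l}$ if $i\in B_l$, define
\[
 T(u)=\bigotimes_{l=1}^b\Bigl(\bigwedge_{i\in B_l}\bu_i\Bigr)^{\otimes\kappa_l}.
\]
This is homogeneous of degree $k_i$ in $\bu_i$. The inner product of two exterior products is the determinant of the inner products of their factors. We call $u$ a \emph{frame} if it is orthonormal within each block. The set $\mL=\{T(u)\mid u\text{ is a frame}\}$ is an orbit of $\prod_l\mathrm{SO}(n_l)$ or $\prod_l\mathrm U(n_l)$, so it is a compact connected submanifold of the unit sphere. The manifold $\mG_\alpha$ is $\RR_{>0}\cdot\mL$ with the metric
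\[
 \|\dot\lambda\,\tU+\lambda\,\dot\tU\|^2_{\lambda\tU}=\dot\lambda^2+\alpha^2\lambda^2\|\dot\tU\|^2,\qquad\dot\tU\in\mathrm T_\tU\mL .
\]
Two tuples $u$ and $w$ are \emph{decoupled} if $\operatorname{span}(\bu_i,\bw_i)\perp\operatorname{span}(\bu_j,\bw_j)$ for all distinct $i,j$ in a common block. This is automatic for Segre--Veronese manifolds.

\begin{lemma}[Normal forms]\label{lem:normal}
Let $\tU,\tV\in\mL$.
\begin{enumerate}
\item Every $\dot\tU\in\mathrm T_\tU\mL$ can be written as
\begin{equation}\label{eq:tangent}
 \dot\tU=\ii\omega\,\tU+(\dd_uT)(w),\qquad\text{with}\quad\|\dot\tU\|^2=\omega^2+\sum_ik_i\|\bw_i\|^2 .
\end{equation}
Here $u$ is a frame with $T(u)=\tU$, the tuples $u,w$ are decoupled, $\ip{\bu_i}{\bw_i}=0$, and $\omega\in\RR$. If $\FF=\RR$, then $\omega=0$.
\item There are decoupled frames $u,v$, angles $\theta_i\in[0,\pi/2]$, and $\phi\in(-\pi,\pi]$ with
\begin{equation}\label{eq:principal}
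 \tU=T(u),\qquad\tV=\ee^{\ii\phi}T(v),\qquad\ip{\bu_i}{\bv_i}=\cos\theta_i .
\end{equation}
The $\theta_i$ are unique up to their order within blocks, and $\ip\tU\tV=\ee^{\ii\phi}\prod_i\cos^{k_i}\theta_i$. If $\FF=\RR$, then $\phi\in\{0,\pi\}$, with $\phi=0$ if all degrees are even.
\end{enumerate}
\end{lemma}
\begin{proof}
The tensor $\tU$ determines the subspaces $\mathbb U_l=\operatorname{span}(\bu_i\mid i\in B_l)$. Moving the frame inside these subspaces only multiplies $T(u)$ by a scalar of modulus one. The tangent vectors are thus $\ii\omega\tU+(\dd_uT)(w)$ with $\bw_i=W_l\bu_i$ for linear maps $W_l\colon\mathbb U_l\to\mathbb U_l^\perp$. For fixed $W_l$, this expression is the same for all frames of $\tU$. Choosing right singular vectors of the $W_l$ decouples $u$ and $w$. The product rule expands $(\dd_uT)(w)$ into $K$ terms, which are orthogonal to each other and to $\tU$. This gives the norm.

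For the second claim, take principal vectors of $\mathbb U_l$ and the corresponding subspace $\mathbb V_l$ of $\tV$. Rescale one pair $(\bu_i,\bv_i)$ per block by a unit scalar to obtain $T(u)=\tU$. The $\theta_i$ are the principal angles between $\mathbb U_l$ and $\mathbb V_l$.
\end{proof}

We call \eqref{eq:principal} a \emph{principal representation}. The order of the angles within a block will not matter, since the degree is constant there.

\subsection{Reduction to tensors of unit norm}
The next lemma is standard for cones. For the cone over a product of spheres, it is in \cite{JSVV}.

\begin{lemma}\label{lem:cone}
Let $\tP=\lambda\tU$ and $\tQ=\mu\tV$ be in $\mG_\alpha$, with $\tU,\tV\in\mL$, and let $M=\dist_\mL(\tU,\tV)$.
\begin{enumerate}
\item Radial lines are geodesics. Let $\gamma$ be a geodesic of $\mL$ with $\gamma(0)=\tU$ and speed $N>0$. For $\dot\lambda\in\RR$, write $\lambda+\dot\lambda+\ii\alpha\lambda N=r\ee^{\ii\beta}$ with $r>0$ and $0<\beta<\pi$. Then
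\[
 \exp_\tP\bigl(\dot\lambda\,\tU+\lambda\gamma'(0)\bigr)=r\,\gamma\bigl(\beta/(\alpha N)\bigr).
\]
\item We have $\dist_{\mG_\alpha}(\tP,\tQ)^2=\lambda^2+\mu^2-2\lambda\mu\cos(\min\{\alpha M,\pi\})$.
\item If $\alpha M\ge\pi$, no geodesic joins $\tP$ and $\tQ$. Otherwise, the logarithms of $\tQ$ at $\tP$ are
\begin{equation}\label{eq:conelog}
 (\mu\cos(\alpha M)-\lambda)\,\tU+\mu\,\frac{\sin(\alpha M)}{\alpha M}\,\dot\tU,
\end{equation}
where $\dot\tU$ ranges over the logarithms of $\tV$ at $\tU$ in $\mL$. The fraction is read as $1$ if $M=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
A curve $r(t)\tU(t)$, $0\le t\le1$, from $\tP$ to $\tQ$ has the same speed as the plane curve $z(t)=r(t)\ee^{\ii\beta(t)}$, where $\beta(t)=\alpha\int_0^t\|\tU'\|$. Note that $\beta(1)\ge\alpha M$. If $\beta(1)<\pi$, its length is at least
$|\lambda-\mu\ee^{\ii\beta(1)}|\ge|\lambda-\mu\ee^{\ii\alpha M}|$.
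Equality holds precisely if $z$ traces a segment and $\tU(t)$ traces a minimizing geodesic. If $\beta(1)\ge\pi$, then $z$ reaches a point $-r_0<0$ while avoiding $0$, so its length exceeds $\lambda+r_0+|r_0-\mu|\ge\lambda+\mu$. Curves passing near the origin have lengths arbitrarily close to $\lambda+\mu$.

Conversely, the map $r\ee^{\ii\beta}\mapsto r\gamma(\beta/(\alpha N))$ preserves speeds. By the above, it takes straight lines to locally minimizing curves. This proves the first claim, which in turn shows that the endpoints of any geodesic satisfy $\alpha M<\pi$. Taking $\gamma$ minimizing and the segment from $\lambda$ to $\mu\ee^{\ii\alpha M}$ proves the remaining claims.
\end{proof}

\section{The exponential map}\label{sec:exp}

By Lemma~\ref{lem:cone}(1), the exponential map of $\mG_\alpha$ is obtained in closed form from the following geodesics.

\begin{proposition}[Geodesics of $\mL$]\label{prop:exp}
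Let $\dot\tU$ be as in \eqref{eq:tangent}. Put $\rho_i=\sqrt{\omega^2+\|\bw_i\|^2}$ and
\[
 \bx_i(t)=\cos(\rho_it)\,\bu_i+\frac{\sin(\rho_it)}{\rho_i}\,(\ii\omega\bu_i+\bw_i),
\]
with $\bx_i(t)=\bu_i$ if $\rho_i=0$. The geodesic of $\mL$ with $\gamma(0)=\tU$ and $\gamma'(0)=\dot\tU$ is
\[
 \gamma(t)=\ee^{-\ii(K-1)\omega t}\,T(\bx_1(t),\dots,\bx_d(t)).
\]
\end{proposition}
\begin{proof}
The great circle $\bx_i$ satisfies $\bx_i''=-\rho_i^2\bx_i$ and $\ip{\bx_i}{\bx_i'}=\ii\omega$. Hence $\by_i=\ee^{-\ii\omega t}\bx_i$ satisfies
\begin{equation}\label{eq:horizontal}
 \ip{\by_i}{\by_i'}=0,\qquad\|\by_i'\|=\|\bw_i\|,\qquad\by_i''=-2\ii\omega\by_i'-\|\bw_i\|^2\by_i .
\end{equation}
Since $\by_i$ stays in $\operatorname{span}(\bu_i,\bw_i)$, the tuple $y(t)$ is a frame, and $\by_i'$ is orthogonal to all $\by_j$ in its block. Let $\tY=T(y)$, so that $\gamma=\ee^{\ii\omega t}\tY$. The product rule gives
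\[
 \tY''=-2\ii\omega\tY'-\Bigl(\sum_ik_i\|\bw_i\|^2\Bigr)\tY+\tZ,
\]
where $\tZ$ collects the terms with first derivatives in two of the $K$ slots. Therefore $\gamma''=-\|\dot\tU\|^2\gamma+\ee^{\ii\omega t}\tZ$. Tangent vectors are sums of terms in which at most one slot is orthogonal to the subspace of its block, so they are orthogonal to $\tZ$. Thus $\gamma''$ is normal to $\mL$. The initial conditions follow from $\by_i(0)=\bu_i$ and $\by_i'(0)=\bw_i$.
\end{proof}

\begin{corollary}\label{cor:angles}
If this geodesic satisfies $\gamma(1)=\tV$, then, after reordering the angles within blocks, $|\ip{\bu_i}{\bx_i(1)}|=\cos\theta_i$ and $\|\bw_i\|\ge\theta_i$ for all $i$. In particular, $\dist_\mL(\tU,\tV)^2\ge\sum_ik_i\theta_i^2$ for all $\tU,\tV\in\mL$.
\end{corollary}
\begin{proof}
The frames $u$ and $x(1)$ are decoupled, which gives the first claim. The spherical curve $\by_i$ has length $\|\bw_i\|$, and its endpoints are at distance at least $\theta_i$. Finally, minimizing geodesics exist because $\mL$ is compact and connected.
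\end{proof}

\section{The logarithmic map}\label{sec:log}

Fix $\tU,\tV\in\mL$ and a principal representation, and let $M=\dist_\mL(\tU,\tV)$. Complex conjugation is an isometry, so we assume $0\le\phi\le\pi$.

In sections~\ref{sec:phase} and~\ref{sec:match}, we take $\FF=\CC$ and assume that $\tU$ and $\tV$ are \emph{neither orthogonal nor proportional}. Then $\phi=\arg\ip\tU\tV$, all $\theta_i<\pi/2$, and $I=\{i\mid\theta_i>0\}$ is nonempty. The remaining cases have closed solutions and are included in section~\ref{sec:main}.

\subsection{The phase problem}\label{sec:phase}
We first describe one factor. For $-1<x\le1$, let
\[
 f(x)=\frac{\arccos x}{\sqrt{1-x^2}}=\int_0^\infty\frac{\dd t}{\cosh t+x},\qquad
 g(x)=-f'(x)=\int_0^\infty\frac{\dd t}{(\cosh t+x)^2}.
\]
The function $g$ is positive, strictly decreasing, and log-convex. It satisfies $(1-x^2)g(x)=1-xf(x)$, $g(0)=1$, and $g(1)=1/3$. For $0<\theta<\pi/2$ and $0\le\psi\le\pi$, put $x=\cos\theta\cos\psi$ and
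\[
 \omega_\theta(\psi)=\cos\theta\sin\psi\,f(x),\qquad a_\theta(\psi)=\psi-\omega_\theta(\psi),\qquad\ell_\theta(\psi)=\sin\theta\,f(x).
\]
We will see that a factor can acquire the phase $a_\theta$ along a path of length $\ell_\theta$. Using $1-x^2=\sin^2\theta+\cos^2\theta\sin^2\psi$, we find
\begin{equation}\label{eq:identities}
 \omega_\theta^2+\ell_\theta^2=\arccos^2x,\qquad a_\theta'=\sin^2\theta\,g(x),\qquad(\ell_\theta^2)'=2\omega_\theta a_\theta'.
\end{equation}
Hence $a_\theta$ is an increasing bijection of $[0,\pi]$, and $\ell_\theta$ increases strictly from $\theta$ to $\pi-\theta$. The function $\omega_\theta$ is strictly concave and vanishes at $0$ and $\pi$. Since $\omega_\theta'(\pi/2)=\cos^2\theta>0$, it attains its maximum $\omega_\theta^*$ at some $\psi_\theta^*\in(\pi/2,\pi)$. The integral for $f$ also shows that
\begin{equation}\label{eq:mono}
 \omega_\theta(\psi)\text{ is strictly decreasing in }\theta\text{ for }0<\psi<\pi .
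\end{equation}
We abbreviate the subscript $\theta_i$ to $i$.

\begin{definition}
For $(\omega,\psi)\in\RR\times[0,\pi]^I$, let
\[
 \Phi(\omega,\psi)=\omega+\sum_{i\in I}k_ia_i(\psi_i),\qquad E(\omega,\psi)=\omega^2+\sum_{i\in I}k_i\ell_i(\psi_i)^2 .
\]
The point $(\omega,\psi)$ is \emph{admissible} if $\Phi=\phi$, and \emph{balanced} if $\omega_i(\psi_i)=\omega$ for all $i\in I$. It is \emph{optimal} if it is admissible and balanced and $E=M^2$.
\end{definition}

With such a point we associate the vectors
\begin{equation}\label{eq:w}
 \bw_i=\ee^{\ii\psi_i}f(\cos\theta_i\cos\psi_i)\,(\bv_i-\cos\theta_i\,\bu_i),
\end{equation}
where we set $\psi_i=0$, and hence $\bw_i=0$, for $i\notin I$.

\begin{proposition}\label{prop:phase}
Every admissible point satisfies $E\ge M^2$. If it is also balanced, then \eqref{eq:tangent} and \eqref{eq:w} give the initial velocity of a geodesic from $\tU$ to $\tV$ of length $\sqrt E$.

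Conversely, every minimizing geodesic arises in this way from an optimal point and some principal representation, except that $(\omega,\psi)$ may have to be negated if $\phi=\pi$. In particular, optimal points exist.
\end{proposition}
\begin{proof}
Let $(\omega,\psi)$ be admissible. For $i\in I$, let $\bx_i(t)$, $0\le t\le1$, be the shortest great circle arc from $\bu_i$ to $\ee^{\ii\psi_i}\bv_i$. Its initial velocity is $\ii\omega_i(\psi_i)\bu_i+\bw_i$, with $\bw_i$ as in \eqref{eq:w}. As in \eqref{eq:horizontal}, the curve $\by_i(t)=\ee^{-\ii\omega_i(\psi_i)t}\bx_i(t)$ satisfies $\ip{\by_i}{\by_i'}=0$ and has speed $\ell_i(\psi_i)$. It ends at $\ee^{\ii a_i(\psi_i)}\bv_i$. Put $\by_i=\bu_i$ for $i\notin I$. Then $\ee^{\ii\omega t}T(y(t))$ joins $\tU$ to $\ee^{\ii\Phi}T(v)=\tV$ in $\mL$ with speed $\sqrt E$. If the point is balanced, this is the geodesic of Proposition~\ref{prop:exp}. This proves the first part.

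The admissible point $(\phi,0)$ has $E=\phi^2+\sum_ik_i\theta_i^2$. If $\phi=\pi$, raising one $\psi_i$ and lowering $\omega$ to retain admissibility decreases $E$ at the rate $2\pi k_ia_i'(0)>0$. So in every case
\begin{equation}\label{eq:strict}
 M^2<\pi^2+\sum_ik_i\theta_i^2 .
\end{equation}

Now write a minimizing geodesic as in Proposition~\ref{prop:exp}. Corollary~\ref{cor:angles} and \eqref{eq:strict} give $|\omega|<\pi$. We claim that all $\rho_i<\pi$. If $\rho_i>\pi$, then $\bw_i\ne0$. Negating $\bw_i$ gives another geodesic of the same speed, which meets the first one at time $\pi/\rho_i<1$. This contradicts minimality. If $\rho_i=\pi$, then $\theta_i=0$ and $M^2\ge\rho_i^2+\sum_{h\ne i}k_h\theta_h^2$, contradicting \eqref{eq:strict}.

For $i\notin I$ we have $\bx_i(1)\in\CC\bu_i$, so the claim forces $\bw_i=0$. Let $\sigma=1$ if $\omega\ge0$ and $\sigma=-1$ otherwise. For $i\in I$, define $\psi_i\in[0,\pi]$ by
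\[
 \ip{\bu_i}{\bx_i(1)}=\cos\rho_i+\ii\omega\frac{\sin\rho_i}{\rho_i}=\ee^{\ii\sigma\psi_i}\cos\theta_i .
\]
Comparing real and imaginary parts gives $|\omega|=\omega_i(\psi_i)$ and $\|\bw_i\|=\ell_i(\psi_i)$. Thus $(|\omega|,\psi)$ is balanced and has $E=M^2$. Set $\bv_i=\ee^{-\ii\sigma\psi_i}\bx_i(1)$ for $i\in I$, and $\bv_i=\bu_i$ otherwise. Then $\tV=\ee^{\ii\sigma\Phi}T(v)$, where $\Phi=\Phi(|\omega|,\psi)\ge0$. Hence $\sigma\Phi\equiv\phi$ modulo $2\pi$, and so $\Phi\ge\phi$. If $\Phi>\phi$, multiplying $(|\omega|,\psi)$ by a suitable factor in $[0,1)$ would give an admissible point with $E<M^2$. Therefore $\Phi=\phi$. Finally, $\sigma=-1$ implies $\phi>0$ and $-\phi\equiv\phi$, that is, $\phi=\pi$.
\end{proof}

\subsection{Matchmaking}\label{sec:match}
Call an index $i\in I$ \emph{long} if $\psi_i>\psi_i^*$. For $0\le\omega<\omega_i^*$, the equation $\omega_i(\psi_i)=\omega$ has two solutions, one of which is long. The balanced points thus lie on $2^{|I|}$ branches. We show that it is enough to search two of the following families.

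For $h\in I$, let $J_h=\{t\in[0,\pi]\mid\omega_h(t)\le\min_{i\in I}\omega_i^*\}$. Each $t\in J_h$ determines a unique balanced point $z_h(t)$ at which $\psi_h=t$ and no index other than $h$ is long. It depends continuously on $t$. Put
\[
 \Phi_h(t)=\Phi(z_h(t)).
\]
One evaluation of $\Phi_h$ requires inverting $|I|-1$ increasing scalar functions. If $\theta_h$ is a largest angle, then $J_h=[0,\pi]$ by \eqref{eq:mono}.

The next two lemmas are proved in the appendix. In them, $a_i'$ stands for $a_i'(\psi_i)$.

\begin{lemma}\label{lem:degree}
Let $(\omega,\psi)$ be balanced, and let $h\in I$ have $k_h\ge2$. Assume that $\Phi\le\pi$ and $\psi_h\ge\psi_h^*$, with at least one of these two inequalities strict. Then $k_h=2$, we have $a_i'<1$ for all $i\in I\setminus\{h\}$, and
\[
 (a_h'-1)(H-1)<2,\qquad\text{where}\quad H=\sum_{i\in I\setminus\{h\}}\frac{k_ia_i'}{1-a_i'} .
\]
\end{lemma}

\begin{lemma}\label{lem:matrix}
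If $\bk=(1,1)$ and $\theta_j$ is a largest angle, then $\Phi_j$ is strictly increasing on $[0,\pi]$.
\end{lemma}

\begin{theorem}[Complex matchmaking]\label{thm:match}
Let $\FF=\CC$, and let $\tU,\tV$ be neither orthogonal nor proportional. Let $j$ be an index of a largest angle. If $I$ contains indices of degree one, let $j'$ have a largest angle among them, taking $j'=j$ if $k_j=1$.
\begin{enumerate}
\item There is an optimal point $z_h(t)$ with $h\in\{j,j'\}$. It is obtained by minimizing $E$ over the roots of $\Phi_j(t)=\phi$ and, if $j'$ is defined, of $\Phi_{j'}(t)=\phi$.
\item If $k_j\ge2$, or $K\le2$, or $\phi\le\pi/2$, then $\Phi_j(t)=\phi$ has exactly one root $t_0\in[0,\pi]$.
\item If all $k_i\ge2$, or $\phi\le\pi/2$, then $z_j(t_0)$ is the only optimal point. If $K\le2$, it is an optimal point.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $(\omega,\psi)$ be optimal and write $b_i=a_i(\psi_i)$. Define $C_i=\ell_i^2\circ a_i^{-1}$. By \eqref{eq:identities},
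\[
 C_i'(a)=2\omega_i(a_i^{-1}(a))=2\bigl(a_i^{-1}(a)-a\bigr).
\]

\emph{Step 1: at most one index is long.} This is the usual argument for allocation problems with convex--concave costs; compare \cite{Ginsberg}. Suppose that $h\ne i$ are both long. Then $b_h,b_i>0$ and $b_h+b_i\le\phi\le\pi$. The variation $(b_h+t/k_h,\,b_i-t/k_i)$ is therefore admissible for small $|t|$. Along it, $E$ is strictly concave, because $C_h'$ and $C_i'$ are strictly decreasing near $b_h$ and $b_i$. This contradicts the minimality of $E$ among admissible points.

\emph{Step 2: a long index $h$ of degree one has a largest angle among the indices of degree one.} Suppose that $k_i=1$ and $\theta_i>\theta_h$. By Step 1, $\psi_i<\pi$. If $\psi_i\ge\psi_h$, then \eqref{eq:mono} gives the contradiction
\[
 \omega=\omega_i(\psi_i)<\omega_h(\psi_i)\le\omega_h(\psi_h)=\omega .
\]
Hence $b_i=\psi_i-\omega<\psi_h-\omega=b_h$. By \eqref{eq:mono} again, $a_i>a_h$ on $(0,\pi)$, so $C_i'<C_h'$ there. Exchanging $b_i$ and $b_h$ preserves admissibility and changes $E$ by $\int_{b_i}^{b_h}(C_i'-C_h')<0$, which is impossible.

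\emph{Step 3: monotonicity for higher degrees.} Let $h\in I$ have $k_h\ge2$, and write $J_h\cap[\psi_h^*,\pi]=[t^+,\pi]$. Consider a point $t>\psi_h^*$ of this interval with $\Phi_h(t)\le\pi$. By Lemma~\ref{lem:degree}, we have $\omega_i'(\psi_i)=1-a_i'>0$ for $i\ne h$. So $\Phi_h$ is differentiable at $t$, and
\[
 \Phi_h'(t)=(1-a_h')(1+H)+2a_h'=2-(a_h'-1)(H-1)>0 .
\]
It follows that
\begin{equation}\label{eq:back}
 \Phi_h(t_1)<\Phi_h(t_2)\quad\text{whenever }t^+\le t_1<t_2\le\pi\text{ and }\Phi_h(t_2)\le\pi .
\end{equation}
Indeed, otherwise $\Phi_h$ would attain its minimum over $[t_1,t_2]$ at an interior point, with a value below $\pi$, where its derivative is positive.

\emph{Step 4: a long index $h$ with $k_h\ge2$ has a strictly largest angle.} By Step 1, the optimal point is $z_h(\psi_h)$. Suppose that some $i\ne h$ has a largest angle. Then $\omega_h(t^+)=\omega_i^*$, so $a_i'=1$ at the point $z_h(t^+)$. Either $t^+=\psi_h>\psi_h^*$, or $\Phi_h(t^+)<\pi$ by \eqref{eq:back}. In both cases Lemma~\ref{lem:degree} applies to $z_h(t^+)$ and gives $a_i'<1$, a contradiction.

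\emph{Step 5: conclusion.} An optimal point with no long index is of the form $z_j(t)$. By Steps 1 and 4, the same holds if it has a long index of degree at least two. If it has a long index $h$ of degree one, then $\theta_h=\theta_{j'}$ by Step 2. Exchanging $\psi_h$ and $\psi_{j'}$ then gives an optimal point $z_{j'}(t)$. This proves the first claim.

The continuous function $\Phi_j$ runs from $0$ to $k_j\pi$, so a root exists. It is strictly increasing on $[0,\psi_j^*]$. Uniqueness follows from \eqref{eq:back} if $k_j\ge2$, from Lemma~\ref{lem:matrix} if $\bk=(1,1)$, and from $\Phi_j(t)=t$ if $K=1$. If $\phi\le\pi/2$, then every balanced admissible point has $\psi_i=\omega+a_i(\psi_i)\le\phi<\psi_i^*$ for all $i\in I$. It therefore has no long index, and uniqueness follows again. This proves the second claim.

Under either of the first two hypotheses of the third claim, we have shown that every optimal point is of the form $z_j(t)$. If $K\le2$, then $j'$ is undefined or equals $j$.
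\end{proof}

In the cases of the third claim, the optimal point can be found by bisection. The next two remarks concern the other cases.

\begin{remark}
Several roots do occur. Take $\bk=(1,1,1,1)$, all $\cos\theta_i=2/3$, and $\phi=\pi$. Then $t=\pi/2$ is a root, with $\omega=\pi/3$ and $E=2\pi^2/3$. Another root is $t=\pi$, with $\omega=0$ and $E=(\pi-\theta_1)^2+3\theta_1^2\ge3\pi^2/4$. These data are realized by real tensors, and the second root is the one chosen by the real sign rule. Thus that rule can fail in the complex manifold even for real endpoints.
\end{remark}

\begin{remark}[Approximation]
By the proof above, the only candidates not found by bisection are the $z_{j'}(t)$ with $t\in J_{j'}\cap[\psi_{j'}^*,\pi]$. On this interval, write $\Phi_{j'}=\omega+a_{j'}+S$ and $A=a_{j'}+S$. The function $F(t)=E(\phi-A(t),\psi(t))$ is at least $M^2$, and \eqref{eq:identities} gives $\dd F=2(\Phi_{j'}-\phi)\,\dd A$. The functions $\omega,a_{j'},S$ are strictly monotone, except that $S$ is absent if $|I|=1$. At a root, they lie in $[0,\pi]$. Take as nodes the ends of the interval and the points where one of these functions takes a value in $\{0,\pi/n,\dots,\pi\}$. Between a root and an adjacent node, $|\Phi_{j'}-\phi|\le3\pi/n$ and the variation of $A$ is at most $2\pi/n$. So the best of these at most $3n+5$ nodes and the bisection candidate, if there is one, gives a curve from $\tU$ to $\tV$ of squared length at most $M^2+12\pi^2/n^2$. This bound does not depend on the format.
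\end{remark}

\subsection{Segre--Veronese--Grassmann manifolds}\label{sec:main}
We return to arbitrary pairs over either field. If $\FF=\CC$ and $\ip\tU\tV=0$, then some $\theta_i=\pi/2$. In that case we absorb the phase into $\bv_i$, so that $\phi=0$.

\begin{definition}[Matched phases]
The phases $(\omega,\psi_1,\dots,\psi_d)$ are \emph{matched} if they are chosen as follows.
\begin{enumerate}
\item If $\FF=\RR$, they all vanish, with one exception when $\phi=\pi$. Then $\psi_j=\pi$ for one $j$ that minimizes $k_j(\pi-2\theta_j)$ among the indices of odd degree.
\item If $\FF=\CC$ and $\tU,\tV$ are orthogonal or proportional, then $\omega=\phi$ and all $\psi_i=0$.
\item Otherwise, $(\omega,\psi)$ is an optimal point from Theorem~\ref{thm:match}, and $\psi_i=0$ for $i\notin I$.
\end{enumerate}
\end{definition}

Formula \eqref{eq:w} is meaningful for matched phases unless $\FF=\RR$, $\psi_j=\pi$, and $\theta_j=0$. In that case all angles in the block $B_l$ of $j$ vanish, and we let $\bw_j$ be any vector of norm $\pi$ in $\mathbb U_l^\perp$.

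\begin{theorem}[The logarithmic map of $\mG_\alpha$]\label{thm:log}
Let $\FF\in\{\RR,\CC\}$ and $\alpha>0$, and let $\tP=\lambda\tU$ and $\tQ=\mu\tV$ be in $\mG_\alpha$. Take a principal representation, normalized as above, and matched phases. Let $w$ be given by \eqref{eq:w}. Then
\[
 M^2=\omega^2+\sum_{i=1}^dk_i\|\bw_i\|^2,\qquad
 \dist_{\mG_\alpha}(\tP,\tQ)^2=\lambda^2+\mu^2-2\lambda\mu\cos(\min\{\alpha M,\pi\}).
\]
A minimizing geodesic from $\tP$ to $\tQ$ exists if and only if $\alpha M<\pi$. In that case, a logarithm is
\[
 \log_\tP\tQ=(\mu\cos(\alpha M)-\lambda)\,\tU+\mu\,\frac{\sin(\alpha M)}{\alpha M}\,\bigl(\ii\omega\,\tU+(\dd_uT)(w)\bigr).
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:cone}, it suffices to show that $\ii\omega\tU+(\dd_uT)(w)$ is a logarithm in $\mL$. In the third case of the definition, this is Proposition~\ref{prop:phase}. In the first two cases, the geodesic of Proposition~\ref{prop:exp} ends at $\tV$ by direct substitution, and we must check that it is minimizing.

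For proportional complex tensors, its length $\phi$ is the distance in the ambient sphere. For orthogonal complex tensors, its squared length is the lower bound of Corollary~\ref{cor:angles}. For real tensors, its squared length is $\sum_ik_i\theta_i^2$ if $\phi=0$, and
\begin{equation}\label{eq:real}
 \sum_ik_i\theta_i^2+\pi\min_{k_i\text{ odd}}k_i(\pi-2\theta_i)
\end{equation}
if $\phi=\pi$. Corollary~\ref{cor:angles} again suffices, unless $\phi=\pi$ and $\theta_i<\pi/2$ for all odd $k_i$.

In this last case, consider the product $\prod_{\kappa_l\text{ odd}}\ip{\xi_l}{\eta_l}$, where $\xi_l$ and $\eta_l$ are unit exterior factors of $\tU$ and $\tV$. It is independent of the factorizations, since factors of odd degree can only change sign in pairs. The principal representation shows that it is negative. For any geodesic from $\tU$ to $\tV$, with data $\widetilde w$ as in Proposition~\ref{prop:exp}, it equals $\prod_{k_i\text{ odd}}\cos\|\widetilde\bw_i\|$. So $\cos\|\widetilde\bw_i\|=-\cos\theta_i$, and hence $\|\widetilde\bw_i\|\ge\pi-\theta_i$, for some odd $k_i$. With Corollary~\ref{cor:angles} for the other indices, this shows that \eqref{eq:real} is a lower bound for $M^2$.
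\end{proof}

When all degrees are at least two, the complex logarithm has the same branch cut as the logarithm of the number $\ip\tP\tQ$.

\begin{corollary}[Uniqueness]\label{cor:unique}
Let $\FF=\CC$ and $\alpha M<\pi$. If $\operatorname{Re}\ip\tP\tQ>0$, the minimizing geodesic from $\tP$ to $\tQ$ is unique. If all $k_i\ge2$, it is unique if and only if $\ip\tP\tQ\notin(-\infty,0]$.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:cone}, we may work in $\mL$. For proportional tensors with $\phi<\pi$, the minimizing geodesic is unique even in the ambient sphere. In the other cases where uniqueness is claimed, $\phi<\pi$ and Theorem~\ref{thm:match} gives a unique optimal point. By symmetry, equal angles in a block then have equal phases.

In view of Proposition~\ref{prop:phase}, it remains to show that the principal representation does not matter. The subspace $\mathbb V_l$ is the graph of a linear map $X_l\colon\mathbb U_l\to\mathbb U_l^\perp$. For $i\in B_l$, we have $\bv_i-\cos\theta_i\bu_i=\cos\theta_iX_l\bu_i$ and $X_l^*X_l\bu_i=\tan^2\theta_i\,\bu_i$. Hence \eqref{eq:w} reads $\bw_i=W_l\bu_i$, where $W_l$ is $X_l$ times a fixed function of $X_l^*X_l$. The resulting tangent vector is independent of the frames.

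Now let all $k_i\ge2$. If $\ip\tU\tV=0$, choose $i$ with $\theta_i=\pi/2$. Replacing $\bv_i$ by $\ee^{2\pi\ii/k_i}\bv_i$ gives a second logarithm. If $\ip\tU\tV<0$, then $\phi=\pi$ and $\omega>0$. Indeed, $\omega=0$ would force all $\psi_i\in\{0,\pi\}$, and thus $\Phi=0$ or $\Phi\ge2\pi$. Negating $(\omega,\psi)$ gives a second logarithm.
\end{proof}

\section{Geodesic connectedness}\label{sec:connected}

By Theorem~\ref{thm:log}, geodesic connectedness is governed by the diameter of $\mL$. This has a closed expression over both fields.

\begin{theorem}[Geodesic connectedness of $\mG_\alpha$]\label{thm:connected}
If $\FF=\CC$, let $\varepsilon=\max\{0,4-K\}$. If $\FF=\RR$, let $o_1\le\dots\le o_m$ be the odd entries of $\bk$, and let
\[
 \varepsilon=\begin{cases}
 3o_1,&m=1,\\
 o_1+o_1^2/o_2,&m=2,\\
 \max\{0,\;o_1^2/o_2+o_1^2/o_3-o_1\},&m=3,\\
 0,&m=0\text{ or }m\ge4 .
 \end{cases}
\]
Then $\mL$ has diameter $\frac\pi2\sqrt{K+\varepsilon}$, and $\mG_\alpha$ is geodesically connected if and only if
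\[
 0<\alpha<\frac2{\sqrt{K+\varepsilon}} .
\]
\end{theorem}
\begin{proof}
The diameter is attained, so the second claim follows from the first. Since $2p_l\le n_l$, all tuples of angles in $[0,\pi/2]^d$ occur.

\emph{The complex case.} Over orthogonal pairs, $M^2=\sum_ik_i\theta_i^2$ has maximum $K\pi^2/4$. Over proportional pairs, $M^2=\phi^2$ has maximum $\pi^2$. For any other pair, set $\psi_i=\pi/2$ for all $i\in I$. Then
\[
 a_i=\tfrac\pi2(1-\cos\theta_i),\qquad\ell_i^2=\tfrac{\pi^2}4\sin^2\theta_i=\pi a_i-a_i^2 .
\]
Let $A=\sum_{i\in I}k_ia_i$. If $A\le\phi$, then $\omega=\phi-A$ gives an admissible point, so
\[
 M^2<(\pi-A)^2+\pi A=\pi^2-A(\pi-A)\le\pi^2 .
\]
If $A>\phi$, take $\omega=0$ and lower the $\psi_i$ until the point is admissible. This lowers the $\ell_i$, so $M^2<K\pi^2/4$. The squared diameter is thus $\frac{\pi^2}4\max\{K,4\}$.

\emph{The real case.} Over pairs with $\phi=0$, the maximum of $M^2$ is $K\pi^2/4$. This settles $m=0$. Let $m\ge1$ and $\phi=\pi$, and put
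\[
 \tau=\min_{k_i\text{ odd}}k_i(1-2\theta_i/\pi)\in[0,o_1].
\]
Then $\theta_i\le\frac\pi2(1-\tau/k_i)$ for odd $k_i$, and $\theta_i\le\frac\pi2$ for even $k_i$. Substituting in \eqref{eq:real} yields
\begin{equation}\label{eq:tau}
 \frac4{\pi^2}M^2\le K+(4-2m)\tau+\tau^2\sum_{r=1}^m\frac1{o_r} .
\end{equation}
For every $\tau\in[0,o_1]$, equality is attained by giving all angles their upper bounds. The right side is convex in $\tau$, so its maximum is at $\tau=0$ or $\tau=o_1$. It equals
\[
 K+\max\Bigl\{0,\;(4-2m)o_1+o_1^2\sum_{r=1}^m\frac1{o_r}\Bigr\}.
\]
For $m\le3$, this is $K+\varepsilon$. For $m\ge4$, it is $K$, because the second entry is at most $(4-m)o_1$.
\end{proof}

If all degrees are one, both fields give the threshold $\min\{1,2/\sqrt d\}$. In this case, the real computation amounts to the classical covering radius of the lattice $D_d$ \cite[Chapter 4]{CS}. Related polyhedral computations give the diameters of irreducible compact symmetric spaces \cite{Yang}.

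For tensors of small order, the Euclidean geometry often fails to be geodesically connected only at opposite points.

\begin{corollary}
Let $\alpha=1$ and $K\le3$. Assume that $\FF=\CC$, or that all degrees are one. Then $\tP$ and $\tQ$ are joined by a minimizing geodesic if and only if $\tQ$ is not a negative multiple of $\tP$.
\end{corollary}
\begin{proof}
Over $\CC$, the preceding proof gives $M<\pi$ unless $\tV=-\tU$. Over $\RR$, pairs with $\phi=0$ have $M<\pi$. The right side of \eqref{eq:tau} is less than $4$ unless $\tau=1$, in which case all angles vanish and $\tV=-\tU$. Conversely, $\tV=-\tU$ gives $M\ge\pi$.
\end{proof}

\appendix
\section{Proofs of the technical results}

\subsection{Estimates for one factor}

\begin{lemma}\label{lem:estimates}
Let $0<\theta<\pi/2$, and omit the subscript $\theta$.
\begin{enumerate}
\item If $0\le\psi\le\pi/2$, then $\psi\,a'(\psi)\le3a(\psi)$.
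\item If $\pi/2\le\psi\le\pi$, then $(\pi-\psi)\,a'(\psi)\le2a(\psi)$.
\item If $\psi^*\le\psi\le\pi$ and $\omega(\psi)\le\pi/2$, then $\psi\ge\pi/2+\omega(\psi)/3$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $c=\cos\theta$. On $[0,\pi/2]$ we have $\frac13\sin^2\theta\le a'\le\sin^2\theta$, which proves the first claim.

For the second, we may assume $\pi/2<\psi<\pi$ by continuity. We have
\[
 \frac{a(\psi)}{a'(\psi)}=\int_0^\psi\frac{g(c\cos t)}{g(c\cos\psi)}\,\dd t .
\]
The function $\nu=-g'/g$ is positive and decreasing, as $g$ is decreasing and log-convex. The logarithmic derivative of the integrand with respect to $c$ is
\[
 \cos\psi\;\nu(c\cos\psi)-\cos t\;\nu(c\cos t).
\]
This is negative if $\cos t\ge0$. It is nonpositive if $\cos\psi\le\cos t<0$, by the monotonicity of $\nu$. So the integral is at least its value at $c=1$. Now $g(\cos t)=(1-t\cot t)/\sin^2t$ has the primitive $(t-\sin t\cos t)/(2\sin^2t)$, which tends to $0$ as $t\to0$. It therefore suffices to show that
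\[
 \psi-\sin\psi\cos\psi-(\pi-\psi)(1-\psi\cot\psi)\ge0 .
\]
With $\psi=\pi/2+y$, the left side equals
\[
 \tan y\,\bigl(2y\cot y+\cos^2y+y^2-\pi^2/4\bigr).
\]
The expression in parentheses vanishes at $y=\pi/2$, and its derivative is $2\cot^2y\,(\sin y\cos y-y)<0$. Hence it is positive on $(0,\pi/2)$.

The third claim is trivial for $\psi=\pi$. For $\psi^*\le\psi<\pi$, put $x=c\cos\psi=\cos\rho$, with $\pi/2<\rho<\pi$. The inequality $\omega'=xf(x)+c^2\sin^2\psi\,g(x)\le0$ gives
\[
 \tan\Bigl(\psi-\frac\pi2\Bigr)\ge\omega\,\frac{g(x)}{f(x)^2}=\omega\,\frac{1-\rho\cot\rho}{\rho^2}\ge\frac{4\omega}{\pi^2}.
\]
The last step holds because $(1-\rho\cot\rho)/\rho^2=\sum_{n\ge1}2/(n^2\pi^2-\rho^2)$ is increasing. For $\omega\le\pi/2$, convexity of the tangent gives $\tan(\omega/3)\le2\omega/(\sqrt3\pi)\le4\omega/\pi^2$, and the claim follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:degree}}
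Write $a_i=a_i(\psi_i)$ and $S=\sum_{i\in I\setminus\{h\}}k_ia_i$, so that $\Phi=\psi_h+(k_h-1)a_h+S$. We have $a_h>0$ and $a_h'\ge1$. By Lemma~\ref{lem:estimates}(2),
\[
 (k_h-1)a_h+S\le\pi-\psi_h\le\frac{2a_h}{a_h'}\le2a_h .
\]
By hypothesis, the first or the last inequality is strict. Hence $k_h=2$, $S<a_h$, and
\begin{equation}\label{eq:leader}
 0\le a_h'-1\le\frac{a_h-S}{a_h+S}.
\end{equation}
If $I=\{h\}$, then $H=0$ and we are done. Otherwise $S>0$, since $0<\psi_h<\pi$ implies $\omega>0$ and thus all $\psi_i>0$. We divide the indices $i\ne h$ into two groups.

If $\psi_i\ge\pi/2$, we use $\pi\ge\Phi\ge\psi_i+2a_h$. Lemma~\ref{lem:estimates}(2) gives
\[
 a_i'\le\frac{a_i}{a_h}<1,\qquad\frac{a_i'}{1-a_i'}\le\frac{a_i}{a_h-S}.
\]
These indices contribute at most $S/(a_h-S)$ to $H$.

If $\psi_i<\pi/2$ for some $i$, then $\omega\le\psi_i<\pi/2$. Lemma~\ref{lem:estimates}(3), applied to $h$, gives $S\le\pi-2\psi_h+\omega\le\omega/3$. By Lemma~\ref{lem:estimates}(1),
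\[
 a_i'\le\frac{3a_i}{\omega+a_i}<1,\qquad\frac{a_i'}{1-a_i'}\le\frac{3a_i}{\omega-2a_i}\le\frac{9a_i}\omega .
\]
These indices contribute at most $9S/\omega\le3$ to $H$.

Altogether, $H-1\le(2a_h-S)/(a_h-S)$. With \eqref{eq:leader}, we obtain
\[
 (a_h'-1)(H-1)\le\frac{2a_h-S}{a_h+S}<2,
\]
as claimed. \qed

\subsection{Proof of Lemma~\ref{lem:matrix}}
If $I=\{j\}$, then $\Phi_j(t)=t$. Let $I=\{i,j\}$ with $i\ne j$, and write $s_i=\sin\theta_i\le s_j=\sin\theta_j$. Since $\Phi_j$ is strictly increasing on $[0,\psi_j^*]$, it suffices to prove $\Phi_j'(t)>0$ for $\psi_j^*<t<\pi$.

On $(0,\pi^2)$, let $R(r)=r/\sin^2\sqrt r$. Its derivative $R'(r)=g(\cos\sqrt r)$ is positive and strictly increasing. In the variable $r=\arccos^2(\cos\theta\cos\psi)$, the identities \eqref{eq:identities} give
\begin{equation}\label{eq:R}
 \omega_\theta^2=r-\sin^2\theta\,R(r),\qquad a_\theta'=\sin^2\theta\,R'(r).
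\end{equation}

We first show that $(R')^{-1/2}$ is strictly convex, using Singer's argument for Schwarzian derivatives \cite{Singer}. The entire function $q=1/R=\prod_{n\ge1}(1-r/(n\pi)^2)^2$ has order $1/2$ and is a locally uniform limit of polynomials with only real zeros. By the theorems of Rolle and Hurwitz, the zeros $\zeta_n$ of $q'$ are real. Hadamard's theorem gives $q''/q'=\sum_n(r-\zeta_n)^{-1}$. So the Schwarzian derivative $\mathrm Sq=(q''/q')'-\frac12(q''/q')^2$ is negative on $(0,\pi^2)$. Since $\mathrm SR=\mathrm Sq$, we get
\[
 \bigl((R')^{-1/2}\bigr)''=-\tfrac12(R')^{-1/2}\,\mathrm SR>0 .
\]

Let $\omega=\omega_j(t)$, and let $\bar t<\psi_j^*$ be the other solution of $\omega_j(\bar t)=\omega$. Denote by $r_0<r_1$ the values of $r$ at $\bar t$ and $t$. Using \eqref{eq:R} and bounding $(R')^{-1/2}$ by its chord, we find
\[
 1=\frac{s_j^2}{r_1-r_0}\int_{r_0}^{r_1}R'(r)\,\dd r>s_j^2\sqrt{R'(r_0)R'(r_1)}=\sqrt{a_j'(\bar t)\,a_j'(t)} .
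\]
Let $r_2$ be the value of $r$ for the factor $i$ at $z_j(t)$. The strictly concave function $r-s_i^2R(r)$ equals $\omega^2$ at $r_2$, where its slope $1-a_i'$ is nonnegative. It is at least $\omega^2$ at $r_0$. Thus $r_2\le r_0$, and $a_i'\le a_j'(\bar t)<1$. As $\Phi_j(t)=t+a_i(\psi_i)$, we conclude that
\[
 \Phi_j'(t)=1+\frac{a_i'\,(1-a_j'(t))}{1-a_i'}=\frac{1-a_i'\,a_j'(t)}{1-a_i'}>0,
\]
as required. \qed

\end{document}
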